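# Sharp Limits on the Convergence Rate of Combined Adaptive Control under Drifting Control Effectiveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under finite excitation, the combined adaptive controller of Patel and Maity supplies a constant coefficient $\sigma$ to the estimation error dynamics. Its convergence rate is then the same for all references and initial conditions. This work determines how far such a uniform rate can be raised by the choice of Lyapunov weight, when the control effectiveness may afterwards drift at relative speed $\mu$ and a bounded residual is allowed. Consider an $n$th-order single-input plant whose matched nonlinearity vanishes at the origin. As the drift amplitude tends to zero, the optimal rate tends to the positive part of
$$\min\Big\{\sigma,\ \lambda_-,\ \frac{\sigma-\operatorname{tr}A_r-\mu/2}{n+1}\Big\},$$
where $\lambda_-$ is the decay rate of the reference matrix $A_r$. The large-amplitude limit is also found exactly. If the drift speed is unrestricted, a rate that is uniform over the nonlinearities requires the coefficient to grow at least quadratically with the regressor. We find the sharp constant of this growth for the regulation problem in which the plant matrix equals $A_r$.

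## 1. Introduction

Model reference adaptive control with a gradient law achieves asymptotic tracking, but its convergence can be slow even under persistent excitation (Jenkins et al., 2015). A memory term in the adaptation law gives exponential convergence under the weaker finite excitation (FE) condition (Chowdhary et al., 2013; Roy et al., 2018). The coefficient matrix supplied by such a term is built from closed-loop signals, so the rate depends on the excitation level.

Patel and Maity (2025) remove this dependence. They orthogonalize the recorded data, extract the plant parameters, and obtain a constant coefficient matrix $\sigma I$. Only the sign of the control effectiveness is needed. They give a lower bound on the rate and suggest slowly varying parameters and fault-tolerant control as applications. This leaves two questions. What is the best rate that the design can guarantee? How much of it remains when the effectiveness varies?

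Classical results for time-varying plants give sufficient conditions, usually that the variation be slow enough (Middleton and Goodwin, 1988; Tsakalis and Ioannou, 1993). Later designs change the controller by using time-varying learning rates (Gaudio et al., 2019), sign terms (Patil et al., 2020), or nonlinear damping (Chen and Astolfi, 2021; Karafyllis and Krstic, 2025). In the negative direction, large adaptive loop gains are known to cause instability under unmodeled dynamics (Ioannou and Kokotović, 1984; Rohrs et al., 1985).

The mechanism studied here is parametric resonance (Magnus and Winkler, 1966). Baelde (2026) obtained a resonance threshold for narrowband gain modulation in primal–dual learning. We are not aware of matching upper and lower bounds relating rate and drift for a model reference adaptive controller.

Let $\lambda_-$ and $\lambda_+$ be the slowest and fastest decay rates of the reference model, and let $\tau=-\operatorname{tr}A_r$. The contributions are as follows.

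1. For each plant whose nonlinearity vanishes at the origin, we find the optimal rate that is uniform in the reference and initial state, in both the small and the large amplitude limits (Theorem 1). The critical drift speeds are $2(\sigma+\tau)$ and $2(\sigma+\lambda_+)$, respectively. Without drift, the optimal rate is $\min\{\sigma,\lambda_-\}$.
2. The speed $2(\sigma+\tau)$ cannot be exceeded even if the parameters are re-extracted exactly at every instant (Remark 1). Above $\pi(\sigma+\tau)$, a plant with a large constant regressor can be made unstable with zero reference (Proposition 3).
3. For unrestricted drift speed, a rate that is uniform over the nonlinearities requires a coefficient growing at least quadratically with the regressor. For regulation with $A=A_r$, such growth suffices above an exact threshold (Theorem 2).

The upper bounds on the rate concern this family of adaptation laws, not all controllers.

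Section 2 fixes the notation and Section 3 formulates the problem. Section 4 contains the results and proofs. Section 5 evaluates them on the example of Patel and Maity, and Section 6 concludes.

## 2. Preliminaries

The Euclidean norm and its induced norm are denoted by $\|\cdot\|$, and $[a]_+=\max\{a,0\}$. Stacked vectors are written as tuples. For a Hurwitz matrix $A_r\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, set
$$\lambda_-=\min_i(-\operatorname{Re}\lambda_i),\qquad \lambda_+=\max_i(-\operatorname{Re}\lambda_i),\qquad \tau=-\operatorname{tr}A_r .$$
The absolutely convex hull of a set of matrices consists of the finite sums $\sum a_iM_i$ with $M_i$ in the set and $\sum|a_i|\le1$. Differential inequalities are understood almost everywhere.

**Definition 1.** Let $k_0>0$, $\mu\ge0$ and $h>0$. A function $k(t)=k_0\exp\ell(t)$ is a *$(\mu,h)$-drift* if $\ell$ is Lipschitz, $\ell(0)=0$, $|\dot\ell|\le\mu$ and $|\ell|\le h$.

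## 3. Problem Formulation

Consider the plant and reference model
$$\dot x=Ax+bk(t)\big(u+\theta^T\phi(x)\big),\qquad \dot x_r=A_rx_r+b_rr, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, $\theta\in\mathbb R^p$, and $r$ is bounded and piecewise continuous. The known sign of the effectiveness is absorbed in $b$. The effectiveness equals $k_0$ until parameter extraction is complete. We take that instant as $t=0$, after which $k$ is a $(\mu,h)$-drift.

**Assumption 1.** The pair $(A,b)$ is controllable and $A_r$ is Hurwitz. There are $k_x$ and $k_r\neq0$ with $A+bk_0k_x^T=A_r$ and $bk_0k_r=b_r$. In particular, $(A_r,b)$ is controllable.

**Assumption 2.** The map $\phi$ is locally Lipschitz and $\phi(0)=0$.

The control is $u=\hat\vartheta^T\omega$, where $\omega=(x,r,-\phi(x))$. Define
$$e=x-x_r,\qquad z=\hat\vartheta-(k_x,k_r,\theta),\qquad \chi=(e,z).$$
The designer chooses $Q\succ0$ and solves $A_r^TP+PA_r=-Q$. Put
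$$\Gamma=b^TPb,\qquad c=b^TP/\Gamma,\qquad y=ce,\qquad \Pi=I-bc .$$
Then $cb=1$, and $\Pi$ projects onto $\ker c$ along $b$.

After extraction, the adaptation law of Patel and Maity (2025) is
$$\dot z=-\Gamma\omega y-\sigma z. \tag{2}$$
Their unit gains give $\sigma=k_0b^Tb$. We allow any $\sigma>0$, which corresponds to a scalar gain on the memory term. A scalar gain on the gradient term is absorbed in $Q$.

The drift displaces the ideal gains by $d=(k_0/k-1)(k_x,k_r,0)$. With $w=z-d$ and $f=\dot d+\sigma d$, substitution in (1) and (2) gives
$$\dot e=A_re+bk\,\omega^Tw,\qquad \dot w=-\Gamma\omega y-\sigma w-f. \tag{3}$$
Both $d$ and $f$ are bounded uniformly over all $(\mu,h)$-drifts, and both vanish if $\mu=0$. We write $z_r$ and $w_r$ for the entries that multiply $r$.

**Definition 2.** Fix the plant, $\sigma$, $Q$, $\mu$ and $h$. A number $\kappa>0$ is a *guaranteed rate* if there are constants $\alpha$ and $C$ such that
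$$\|\chi(t)\|\le\alpha\exp(-\kappa t)\|\chi(0)\|+C,\qquad t\ge0, \tag{4}$$
for all initial values of $(x,x_r,\hat\vartheta)$, all references and all $(\mu,h)$-drifts. Let $\kappa^*(\mu,h)$ be the supremum of the guaranteed rates over all $Q\succ0$, and zero if there is none.

For $\mu=0$ and unit gains, the Lyapunov argument of Patel and Maity gives (4) with $C=0$ and
$$\kappa=\frac{\min\{\lambda_{\min}(Q),\,2k_0^2b^Tb\}}{2\max\{\lambda_{\max}(P),\,k_0\}}. \tag{5}$$
Our objective is to determine $\kappa^*$.

## 4. Main Results

Assumptions 1 and 2 hold throughout, except that Proposition 3 uses a constant $\phi$. We first derive necessary conditions for (4), and then construct weights that match them.

### 4.1 Limits Imposed by the Reference

A short reference pulse exchanges tracking error and estimation error. To describe the exchange, let $v=(e,\zeta)$ with $\zeta=\sqrt{k/\Gamma}\,w_r$, and define
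$$U(\psi)v=\big(\Pi e+b(y\cos\psi+\zeta\sin\psi),\ -y\sin\psi+\zeta\cos\psi\big),$$
$$F(t,s)=\operatorname{diag}\Big(\exp\big(A_r(t-s)\big),\ \exp\big(-\sigma(t-s)+\tfrac12(\ell(t)-\ell(s))\big)\Big).$$
Let $\mathcal J$ be the absolutely convex hull of $\{U(\psi):\psi\in\mathbb R\}$. Passing to this hull is a standard device for matrix products (Jungers, 2009).

**Lemma 1.** *Suppose that (4) holds, as in Definition 2, with some $\kappa\ge0$. Then there is $\alpha'$ such that*
$$\|F(t_N,t_{N-1})J_{N-1}\cdots F(t_1,t_0)J_0\|\le\alpha'\exp(-\kappa t_N) \tag{6}$$
*for every $(\mu,h)$-drift, all $0=t_0<\dots<t_N$, and all $J_0,\dots,J_{N-1}\in\mathcal J$.*

**Proof.** The product is linear in each $J_j$. It therefore suffices to treat $J_j=U(\psi_j)$. We realize this product in the nonlinear loop while keeping the plant at rest between pulses.

*Rest intervals.* Suppose $x(s)=0$ and $r=0$ on $[s,t]$. By Assumption 2, $x$ and $\omega$ vanish on this interval. Hence $\dot e=A_re$ and $\dot z=-\sigma z$. Since $d$ is bounded,
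$$v(t)=F(t,s)v(s)+O(1), \tag{7}$$
with a remainder that does not depend on $v(s)$.

*Pulses.* Let $r=a/\delta$ on $[t_j,t_j+\delta)$, and use $(t-t_j)/\delta\in[0,1]$ as time. As $\delta\to0$, the closed-loop vector field converges uniformly on compact sets to
$$x'=ab(k_0k_r+kw_r),\qquad e'=abk\,w_r,\qquad z_r'=-a\Gamma y .$$
Here $k$ and $d$ are frozen at $t_j$, and the other entries of $z$ are constant. With $\nu=\sqrt{k(t_j)\Gamma}$, this gives $y'=a\nu\zeta$ and $\zeta'=-a\nu y$. The limiting pulse therefore acts by
$$v^+=U(\nu a)v^-,\qquad x^+=x^-+b\,(k_0k_ra+y^+-y^-). \tag{8}$$

*Choice of the area.* Suppose that $v^-$ depends on a parameter $M$ and that $v^-/M\to\bar v=(\bar e,\bar\zeta)$ as $M\to\infty$. We claim that $a$ can be chosen so that $x^+=x^-$ exactly and $v^+/M\to U(\psi_j)\bar v$.

If $(c\bar e,\bar\zeta)=0$, every rotation fixes $\bar v$, and we take $a=0$. Otherwise consider
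$$H_M(\psi)=k_0k_r\psi/\nu+y^-(\cos\psi-1)+\zeta^-\sin\psi .$$
The limit of $H_M/M$ is nonconstant on every interval. Hence, for any $\varepsilon>0$ and all large $M$, the image of $[\psi_j-\varepsilon,\psi_j+\varepsilon]$ under $H_M$ is an interval longer than $2\pi|k_0k_r|/\nu$.

Since $k_r\ne0$, there are a point $\psi\in[\psi_j-\varepsilon,\psi_j+\varepsilon]$ and an integer $m$ with $H_M(\psi)=-2\pi mk_0k_r/\nu$. The area $a=(\psi+2\pi m)/\nu$ gives $x^+=x^-$ and $v^+=U(\psi)v^-$ in (8). Letting $\varepsilon$ tend to zero slowly with $M$ proves the claim.

*Passage to the limit.* Fix a vector $v_0$. Start from $x(0)=0$ and $v(0)=Mv_0$, with the other entries of $z$ equal to zero. Choose the areas successively as above. The resulting ideal trajectory has $x=0$ between pulses. By (7) and (8), $v(t_N)/M$ converges to the product in (6) applied to $v_0$.

For fixed $M$, replace the ideal pulses by pulses of width $\delta$ with the same areas. This is an admissible reference. By continuous dependence, the final state converges to that of the ideal trajectory as $\delta\to0$. Thus the ideal trajectory satisfies (4) at $t_N$.

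Divide by $M$ and let $M\to\infty$. The terms $C$ and $d$ disappear. Since $\sqrt{k/\Gamma}$ lies in a fixed compact subset of $(0,\infty)$, (6) follows. ∎

Let $Z$ be the restriction of $\Pi A_r$ to $\ker c$, and let $G(T)=c\exp(A_rT)b$.

**Proposition 1.** *Suppose that (4) holds with $\kappa\ge0$. Then:*

1. *$\kappa\le\min\{\sigma,\lambda_-\}$, and every eigenvalue of $Z$ has real part at most $-\kappa$.*
2. *If $T>0$ and $\mu T\le h$, then $|G(T)|\le\exp\big(-(2\kappa+\mu/2-\sigma)T\big)$.*
3. *Whatever the weight $Q$,*
$$(n+1)\kappa\le\sigma+\tau-\frac\mu2, \tag{9}$$
$$2\kappa\le\sigma+\lambda_+-\frac\mu2+\frac{n\mu\ln(2n)}h. \tag{10}$$

**Proof.** Taking $J_j=I$ and $\ell=0$ in (6) gives $\kappa\le\min\{\sigma,\lambda_-\}$.

The set $\mathcal J$ contains $\frac12(U(0)+U(\pi))=\operatorname{diag}(\Pi,0)$. Apply this matrix at the times $jt/N$, $0\le j<N$. On $\ker c$,
$$\big(\Pi\exp(A_rt/N)\Pi\big)^N=\big(I+tZ/N+O(N^{-2})\big)^N\longrightarrow\exp(Zt).$$
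Hence $\|\exp(Zt)\|\le\alpha'\|\Pi\|\exp(-\kappa t)$, which completes item 1. Since $\operatorname{tr}Z=\operatorname{tr}(\Pi A_r)=-\tau-cA_rb$, we also obtain
$$-cA_rb\le\tau-(n-1)\kappa. \tag{11}$$
For $n=1$, (11) is an identity.

The set $\mathcal J$ also contains
$$S=\tfrac12\big(U(\pi/2)-U(-\pi/2)\big),\qquad S(e,\zeta)=(b\zeta,-ce).$$
Let $\ell$ be $2T$-periodic, with slope $-\mu$ on $[0,T]$ and slope $\mu$ on $[T,2T]$. Apply $S$ at every multiple of $T$. The error then sits in $e$ while the effectiveness falls, and in $\zeta$ while it recovers. Over one period,
$$(0,1)\mapsto(b,0)\mapsto(\exp(A_rT)b,0)\mapsto(0,-G(T))\mapsto\big(0,-G(T)\exp((\mu/2-\sigma)T)\big).$$
Apply (6) over $N$ periods, take $N$th roots, and let $N\to\infty$. This proves item 2.

Put $q=2\kappa+\mu/2-\sigma$. Since $G(0)=1$ and $G'(0)=cA_rb$, letting $T\to0$ in item 2 gives $q\le-cA_rb$. Together with (11), this is (9).

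For $\mu=0$, (10) follows from item 1. Otherwise take $T=h/(n\mu)$. The Cayley–Hamilton theorem gives
$$\prod_{i=1}^n\big(I-\exp(-\lambda_iT)\exp(A_rT)\big)=0 .$$
Multiply by $c$ on the left and $b$ on the right, expand, and use item 2 at $T,2T,\dots,nT$:
$$1\le\sum_{j=1}^n\binom nj\exp(j\lambda_+T)\,|G(jT)|\le\big(1+\exp((\lambda_+-q)T)\big)^n-1 .$$
Thus $\exp((\lambda_+-q)T)\ge2^{1/n}-1\ge1/(2n)$, which is (10). ∎

### 4.2 Design of the Lyapunov Weight

Proposition 1 suggests the two rates
$$\kappa_0(\mu)=\min\Big\{\sigma,\lambda_-,\frac{\sigma+\tau-\mu/2}{n+1}\Big\},\qquad
\kappa_\infty(\mu)=\min\Big\{\sigma,\lambda_-,\frac{\sigma+\lambda_+-\mu/2}{2}\Big\}.$$

For small amplitudes we use the parametric Lyapunov equation (Zhou et al., 2008). Given $0<\kappa<\lambda_-$, let $X$ solve
$$(A_r+\kappa I)X+X(A_r+\kappa I)^T+bb^T=0 .$$
Controllability gives $X\succ0$. Multiplying by $X^{-1}$ and taking the trace gives $b^TX^{-1}b=2\tau_\kappa$, where $\tau_\kappa=\tau-n\kappa>0$. Therefore $\bar P=X^{-1}/(2\tau_\kappa)$ and $c=b^T\bar P$ satisfy
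$$cb=1,\qquad A_r^T\bar P+\bar PA_r=-2\kappa\bar P-2\tau_\kappa c^Tc. \tag{12}$$
For every $\Gamma>0$, the matrix $P=\Gamma\bar P$ corresponds to a weight $Q\succ0$. This choice places all dissipation beyond the rate $\kappa$ on the signal $y$ that drives the adaptation.

**Proposition 2.**

1. *If $0<\kappa<\kappa_0(\mu)$, the design (12) has guaranteed rate $\kappa-Kh$ for all sufficiently small $h$, where $K$ does not depend on $h$.*
2. *If $0<\kappa<\kappa_\infty(\mu)$, there is a weight $Q$ for which $\kappa$ is a guaranteed rate for every $h$.*

*In both cases $\Gamma$ may be prescribed, the constants in (4) do not depend on $\phi$ or $\theta$, and $C=0$ if $\mu=0$.*

**Proof.** *Item 1.* Put $\beta=\tau_\kappa/(\tau_\kappa+\sigma-\kappa)\in(0,1)$. The hypothesis gives $\mu\le2(\tau_\kappa+\sigma-\kappa)$, so
$$\beta\mu\le2\tau_\kappa,\qquad(1-\beta)\mu\le2(\sigma-\kappa). \tag{13}$$
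With $g=\exp(-\beta\ell)$, consider
$$V=e^T\bar Pe+(g-1)y^2+W,\qquad W=gk\|w\|^2/\Gamma .$$
Since $e^T\bar Pe=(\Pi e)^T\bar P\,\Pi e+y^2$, the function $V$ is comparable to $\|(e,w)\|^2$, uniformly for $h\le1$. Along (3),
$$\begin{aligned}
\tfrac{d}{dt}e^T\bar Pe&=-2\kappa e^T\bar Pe-2\tau_\kappa y^2+2ky\,\omega^Tw,\\
\tfrac d{dt}\big[(g-1)y^2\big]&=-\beta\dot\ell gy^2+2(g-1)y\,(cA_re+k\,\omega^Tw),\\
\dot W&=\big((1-\beta)\dot\ell-2\sigma\big)W-2gky\,\omega^Tw-2gk\,w^Tf/\Gamma .
\end{aligned}$$
The terms containing $\omega$ cancel in the sum. By (13),
$$\dot V\le-2\kappa V+2(g-1)y\big[(\tau_\kappa+\kappa)y+cA_re\big]-2gk\,w^Tf/\Gamma .$$
For $h\le1$ we have $|g-1|\le2h$. Hence there are constants $K$ and $K'$ with
$$\dot V\le-2(\kappa-Kh)V+K'\|f\|\sqrt V .$$
When $Kh<\kappa$, the comparison lemma for $\sqrt V$ gives global existence and, since $z=w+d$, the bound (4).

*Item 2.* Choose $\lambda'\in(\kappa,\lambda_+)$ with $\mu\le2(\lambda'+\sigma-2\kappa)$. Take real coordinates in which $A_r=\operatorname{diag}(A_1,A_2)$, $b=(b_1,b_2)$ and $e=(e_1,e_2)$. Here $A_2$ carries the eigenvalues of real part $-\lambda_+$, and the first block may be empty.

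Controllability gives $b_2\ne0$. Choose $P_2\succ0$ with
$$A_2^TP_2+P_2A_2\preceq-2\lambda'P_2,\qquad b_2^TP_2b_2=1 .$$
Let $\eta=e_1-b_1b_2^TP_2e_2$. This linear function of $e$ vanishes at $e=b$. Hence, for a constant matrix $A_{12}$ and any regressor,
$$\dot\eta=A_1\eta+A_{12}e_2. \tag{14}$$

Let $A_1^TP_1+P_1A_1=-I$, and define $P$ by
$$e^TPe=\Gamma\big(e_2^TP_2e_2+\varepsilon\,\eta^TP_1\eta\big).$$
Along $\dot e=A_re$, the derivative of the bracket is at most
$$-2\lambda'e_2^TP_2e_2-\varepsilon\|\eta\|^2+2\varepsilon\,\eta^TP_1A_{12}e_2 .$$
This is negative definite for small $\varepsilon>0$, so $Q\succ0$. Moreover, $b^TPb=\Gamma$ and $y=b_2^TP_2e_2$. The adaptation law thus sees only the fastest modes.

Take $\beta=(\lambda'-\kappa)/(\lambda'+\sigma-2\kappa)$ and
$$V=\exp(-\beta\ell)\big(e_2^TP_2e_2+k\|w\|^2/\Gamma\big).$$
The terms containing $\omega$ cancel again. Since $\beta\mu\le2(\lambda'-\kappa)$ and $(1-\beta)\mu\le2(\sigma-\kappa)$, we obtain
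$$\dot V\le-2\kappa V+K''\|f\|\sqrt V,$$
where $K''$ may depend on $h$. Thus $(e_2,w)$ satisfies a bound of the form (4). The eigenvalues of $A_1$ have real part at most $-\lambda_-<-\kappa$, so variation of constants in (14) gives the same type of bound for $\eta$. ∎

### 4.3 The Optimal Rate

**Theorem 1.** *Consider the plant (1) with the adaptation law (2), under Assumptions 1 and 2. For all $\sigma>0$ and $\mu\ge0$, the following hold.*

1. *For every $h>0$, $\ [\kappa_\infty(\mu)]_+\le\kappa^*(\mu,h)\le[\kappa_0(\mu)]_+$.*
2. *Both bounds are sharp:*
$$\lim_{h\to0}\kappa^*(\mu,h)=[\kappa_0(\mu)]_+,\qquad\lim_{h\to\infty}\kappa^*(\mu,h)=[\kappa_\infty(\mu)]_+ .$$
3. *The bounds coincide if $n=1$ or $\mu=0$. Without drift, $\kappa^*=\min\{\sigma,\lambda_-\}$.*
4. *If $\mu>2(\sigma+\tau)$, then for every $h>0$ and every $Q$, the bound (4) fails even with $\kappa=0$.*

**Proof.** The upper bound in item 1 follows from Proposition 1(1) and (9). The lower bound is Proposition 2(2).

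Proposition 2(1) gives $\liminf_{h\to0}\kappa^*\ge[\kappa_0]_+$. Inequality (10) holds for every $Q$, so together with Proposition 1(1) it gives $\limsup_{h\to\infty}\kappa^*\le[\kappa_\infty]_+$. This proves item 2.

If $n=1$, then $\tau=\lambda_+$. If $\mu=0$, the last entry in each of $\kappa_0$ and $\kappa_\infty$ is an average of numbers no smaller than $\min\{\sigma,\lambda_-\}$. This proves item 3. Item 4 follows from (9). ∎

The optimization over $Q$ matters even without drift.

**Corollary 1.** *Let $n\ge2$, let $A_r$ be in controllable companion form, and let $b=(0,\dots,0,1)$. Every guaranteed rate satisfies*
$$\kappa\le(Q_{11}/Q_{nn})^{1/(2n-2)} .$$
*In particular, if $Q$ is a multiple of $I$, no choice of $\sigma$ or of the reference poles guarantees a rate above $1$.*

**Proof.** The first column of $A_r$ is $-\det(-A_r)\,b$. In the first $n-1$ coordinates, $Z$ is the companion matrix of $\sum_{i=1}^n c_is^{i-1}$, so $c_1=\det(-Z)$. Hence
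$$Q_{11}=2\Gamma\det(-A_r)\det(-Z),\qquad Q_{nn}=-2\Gamma\,cA_rb .$$
Proposition 1(1) gives $\det(-Z)\ge\kappa^{n-1}$. Since every $-\operatorname{Re}\lambda_i$ is at least $\kappa$, (11) gives
$$\det(-A_r)\ge\prod_i(-\operatorname{Re}\lambda_i)\ge\kappa^{n-1}\big(\tau-(n-1)\kappa\big)\ge\kappa^{n-1}(-cA_rb).$$
Therefore $Q_{11}/Q_{nn}\ge\kappa^{2n-2}$. ∎

**Remark 1.** The obstruction does not come from an outdated memory. Replace $-\sigma z$ in (2) by $-\Sigma(k)z+m(k)$, with a continuous matrix $\Sigma$ and a continuous vector $m$. Then (9) holds with $\sigma$ replaced by the diagonal entry $\Sigma_{rr}(k_0)$.

To see this, retain all entries of $\sqrt{k/\Gamma}\,w$ in $v$ in Lemma 1. The term $m$ joins the remainder in (7), and the transition matrix of $\dot z=-\Sigma(k)z$ replaces $\exp(-\sigma(t-s))$. Pulses fix the added entries, so $S$ annihilates them. The proof of (11) is unchanged. The multiplier over one period now has modulus
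$$|G(T)|\exp(\mu T/2)\big(1-\Sigma_{rr}(k_0)T+o(T)\big),$$
and letting $T\to0$ gives the assertion.

This covers any frozen linear memory term. It also covers exact re-extraction at every instant, for which the memory term of Patel and Maity becomes $-k\,b^Tb\,(z-d)$.

**Remark 2.** The references and initial errors in Lemma 1 are bounded individually, but have no common bound. Theorem 1 therefore concerns constants that are uniform in these data, as those in (5) are. The next result shows that, for a suitable plant, a drift speed larger by the factor $\pi/2$ causes ordinary instability without any reference.

**Proposition 3.** *Let $A=A_r$, $r\equiv0$, $x_r\equiv0$, and let $\phi\equiv-R$ be a scalar constant. Fix $Q\succ0$, $h>0$ and $\mu>\pi(\sigma+\tau)$. For every sufficiently large $R$, some periodic $(\mu,h)$-drift makes the equilibrium $\chi=0$ Lyapunov unstable.*

**Proof.** Define $k$ and a phase $\psi$, with $\psi(0)=0$, by
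$$\dot\psi=R\sqrt{k\Gamma},\qquad\sqrt k=\sqrt{k_0}-\frac\mu{2R\sqrt\Gamma}\int_0^\psi\operatorname{sgn}(\cos2s)\,ds .$$
For large $R$, the function $k$ is periodic, $\dot\ell=-\mu\operatorname{sgn}(\cos2\psi)$, and $|\ell|=O(1/R)$. Hence it is a $(\mu,h)$-drift.

Here $k_x=0$, so $\omega^Td=0$. Let $z_\theta$ be the last entry of $z$, and now put $v=(e,\sqrt{k/\Gamma}\,z_\theta)$. The linearization at $\chi=0$ contains the decoupled block
$$\dot v=\big[\operatorname{diag}(A_r,\dot\ell/2-\sigma)+\dot\psi\,U'(0)\big]v .$$
The variable $\tilde v=U(-\psi)v$ satisfies
$$\frac{d\tilde v}{d\psi}=\frac{B(\psi)\tilde v}{R\sqrt{k\Gamma}},\qquad B(\psi)=U(-\psi)\operatorname{diag}(A_r,\dot\ell/2-\sigma)\,U(\psi).$$
The function $B$ does not depend on $R$. If $\bar B$ is its mean over $[0,2\pi]$, the monodromy matrix is
$$I+\frac{2\pi}{R\sqrt{k_0\Gamma}}\big(\bar B+O(1/R)\big).$$

Applied to $(b,0)$, the matrix $B(\psi)$ gives the two components
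$$\Pi A_rb\cos\psi+b\big[cA_rb\cos^2\psi+(\dot\ell/2-\sigma)\sin^2\psi\big],\qquad(cA_rb-\dot\ell/2+\sigma)\sin\psi\cos\psi .$$
The mean of $\dot\ell\sin^2\psi$ is $\mu/\pi$, and the second component has mean zero. Thus $(b,0)$ is an eigenvector of $\bar B$ with eigenvalue $\frac12(\mu/\pi-\sigma+cA_rb)$. This eigenvalue is positive, because
$$-cA_rb=\frac{b^TQb}{2b^TPb}\le\tfrac12\operatorname{tr}(P^{-1}Q)=\tau .$$
For large $R$, a Floquet multiplier therefore lies outside the unit circle. Instability follows by linearization. ∎

### 4.4 Drift of Unrestricted Speed

By Theorem 1, no constant coefficient tolerates all drift speeds. We now determine how the coefficient must depend on the signals. Consider
$$\dot z=-\Gamma\omega y-\varsigma(\|\omega\|)\,z, \tag{15}$$
where $\varsigma$ is positive and locally Lipschitz, with $\varsigma(0)=\sigma$.

We take $A=A_r$ and $r\equiv0$. Then $\dot e=A_re+bk\,\omega^Tz$, and the ideal fixed controller is unaffected by $k$. Any loss of rate is therefore caused by the adaptation.

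Fix $h>0$ and $p\ge1$. Call $\kappa>0$ a *speed-independent rate* if (4) holds with $C=0$ and a single $\alpha$ for all initial states, all $(\mu,h)$-drifts with arbitrary $\mu$, and all smooth $\phi:\mathbb R^n\to\mathbb R^p$ with $\phi(0)=0$. Put
$$\rho=\liminf_{R\to\infty}\frac{\varsigma(R)}{R^2},\qquad L=\frac{\Gamma k_0\sinh^2h}{4\cosh h}.$$

**Theorem 2.** *For the law (15) with $A=A_r$ and $r\equiv0$, the following hold.*

1. *If $\rho=0$, no weight $Q$ gives a speed-independent rate.*
2. *If $0<\rho<\infty$, every speed-independent rate satisfies*
$$\kappa\le\min\Big\{\sigma,\ \lambda_-,\ \frac{\tau-L/\rho}{n}\Big\}. \tag{16}$$
3. *If $\varsigma(R)=\sigma+\rho R^2$ with $\rho>0$, every positive $\kappa$ below the right side of (16) is attained by the design (12) with the given $\Gamma$.*

*In particular, for this quadratic coefficient and a given $\Gamma$, a speed-independent rate is attainable if and only if $\rho>L/\tau$.*

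**Proof.** Write $\bar k=k_0\cosh h$ and $\Delta=k_0\sinh h$. Then $k$ ranges over $[\bar k-\Delta,\bar k+\Delta]$, and $L=\Gamma\Delta^2/(4\bar k)$.

Let $\kappa$ be a speed-independent rate, and let $\varpi$ be a smooth scalar function on $[0,T]$. Take $x_r(t)=\varepsilon\exp(A_rt)b$. The function $x_r^TPx_r$ is positive and has a strictly negative derivative. Hence there is a smooth $\phi$, depending only on $x^TPx$, with $\phi(0)=0$ and $\phi(x_r(t))=(-\varpi(t),0,\dots,0)$ on $[0,T]$.

Start from $\chi(0)=\delta\chi_0$. By hypothesis $e=O(\delta)$. The vector $\chi/\delta$ solves a linear equation whose coefficients depend continuously on $\omega$. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that the linear system with matrix
$$\begin{bmatrix}A_r&k\varpi\,b\\-\Gamma\varpi\,c&-\varsigma(|\varpi|)\end{bmatrix} \tag{17}$$
has a transition matrix on $[0,T]$ of norm at most $\alpha\exp(-\kappa T)$.

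By bounded approximation in $L^1$, the same bound holds for piecewise constant $k$ and $\varpi$. By the Lie product formula, it holds for any convex combination of two constant matrices of the form (17). The eigenvalues of such a combination therefore have real part at most $-\kappa$. The choice $\varpi=0$ gives $\kappa\le\min\{\sigma,\lambda_-\}$.

Now combine $(k,\varpi)=(\bar k+\Delta,R)$ and $(\bar k-\Delta,-R)$ with weights $\frac12-\frac\Delta{4\bar k}$ and $\frac12+\frac\Delta{4\bar k}$. The mean of $k\varpi$ is $R\Delta/2$, whereas the mean of $\varpi$ is $-R\Delta/(2\bar k)$. The averaged adaptive feedback thus has the wrong sign. The characteristic polynomial of the combination is
$$(s+\varsigma(R))D(s)-LR^2N(s), \tag{18}$$
where $D(s)=\det(sI-A_r)$ and $N(s)=c\operatorname{adj}(sI-A_r)b$. Since $cb=1$, the polynomial $N$ is monic of degree $n-1$.

The coefficient of $s^{n-1}$ in (18) is $\tau\varsigma(R)-LR^2$ plus a constant. If $\rho=0$, it is negative for some $R$, so (18) is not Hurwitz. This proves item 1.

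If $0<\rho<\infty$, divide (18) by $\varsigma(R)$ and let $R\to\infty$ along a sequence attaining the lower limit. The polynomials converge locally uniformly to $D-(L/\rho)N$. By Hurwitz's theorem, the $n$ roots of this limit have real part at most $-\kappa$. Their sum is $L/\rho-\tau$, which proves item 2.

For item 3, use (12) and $V=e^T\bar Pe+\bar k\|z\|^2/\Gamma$. Since $\kappa\le\sigma$ and $|k-\bar k|\le\Delta$,
$$\begin{aligned}
\dot V&\le-2\kappa V-2\tau_\kappa y^2+2\Delta|y|\,\|\omega\|\|z\|-\frac{2\bar k\rho}\Gamma\|\omega\|^2\|z\|^2\\
&\le-2\kappa V-2(\tau_\kappa-L/\rho)\,y^2\ \le\ -2\kappa V .
\end{aligned}$$
The second inequality follows by completing the square in $\|\omega\|\|z\|$. ∎

## 5. Illustrative Example

The example of Patel and Maity (2025) has
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad A_r=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad b=b_r=\begin{bmatrix}0\\1\end{bmatrix},\quad k_0=2,\quad\phi(x)=x_2^2 .$$
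Thus $\sigma=2$, $\lambda_-=\lambda_+=1$ and $\tau=2$. Theorem 1 applies with
$$\kappa_0(\mu)=\min\Big\{1,\frac{8-\mu}6\Big\},\qquad\kappa_\infty(\mu)=\min\Big\{1,\frac{6-\mu}4\Big\}.$$
With their choice $Q=I$, (5) certifies the rate $1/4$. The optimal rate is $1$, and it remains $1$ for every amplitude as long as $\mu\le2$. For $\mu>8$, no weight gives (4), however small the amplitude.

The choice $Q=I$ gives $c=[1\ \ 1]$ and $G(T)=\exp(-T)$. By Proposition 1(2), it fails for all $\mu>6$. The design (12) is
$$\bar P=\begin{bmatrix}1-2\kappa+2\kappa^2&\kappa\\ \kappa&1\end{bmatrix},\qquad 0<\kappa<1 .$$
For each $\mu<8$, it has a positive guaranteed rate when $\kappa$, and then $h$, are small enough. At $\mu=7$, for instance, the attainable rates approach $1/6$ as $h\to0$.

## 6. Conclusion

For a constant memory coefficient, the best uniform rate of the combined adaptive controller has been determined in the limits of small and large drift amplitude. The first limit is governed by the trace of the reference model, and the second by its fastest decay rate. Tolerating arbitrarily fast drift, uniformly over the nonlinearities, requires a coefficient that grows at least quadratically with the regressor. For $n\ge2$, the exact rate at intermediate amplitudes remains open where the two bounds of Theorem 1 differ. Multi-input plants have not been treated.
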